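\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{On the Exact Minimax Regret for Linear Bandits in Generic Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of stochastic linear bandits, leading constant included, on a wide class of action spaces. Draw $K$ points uniformly from any convex body in $\R^d$. The minimax regret on the polytope they span is $(1+o(1))\sqrt{2dn\log(K/d)}$, whatever the body. This holds for $\log K$ up to about $\sqrt d$, and that exponent cannot be raised. No set of $K$ actions is harder. The lower bound applies to every action set that meets a deterministic geometric condition. For simple regret we also determine the worst case over all action spaces. It is $(\frac12+o(1))d/\sqrt n$, and $2^{d/2}$ random actions attain it.
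\end{abstract}

\section{Introduction}
Lattimore and Szepesv\'ari \cite{LS20} ask how the minimax regret of a linear bandit depends on its action space. Banerjee and Gopalan \cite{BG23} extend the $d\sqrt n$ lower bound to $l_p$ balls, with a constant that does not depend on $p$, and suggest that general convex bodies behave similarly. Their argument uses $\|x\|_2\le d^{1/2-1/p}\|x\|_p$, so it covers $p\ge2$. Some restriction is needed, since the $l_1$ ball has $2d$ vertices and regret $O(\sqrt{dn})$. We show that independence of the body does hold, in an exact form, for polytopes spanned by random points of the body.

The worst case over action spaces is known up to constant factors. It is $d\sqrt n$ in general \cite{DHK08,RT10,ZHC25,Wang26,Gop27}. With $K$ actions, the upper bound $\sqrt{dn\log K}$ of \cite{BCK12} was improved to $\sqrt{dn\log(K/d)}$ by Ito \cite{Ito24}. Lower bounds that grow with $K$ use purpose-built or changing action sets \cite{LWZ19,Drift}. For a \emph{given} action space there are upper bounds in terms of Gaussian width \cite{WKJ21}, but adaptive policies can beat such bounds polynomially in best arm identification \cite{MXJ26}. To our knowledge, even the order of the regret was unknown for random polytopes, and no worst-case leading constant was known. The analogous constant for prediction with expert advice is classical \cite{CFHHSW97}. An exact Bayes regret in a different model, with fresh actions in each round, is found in \cite{SZB26}.

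Our main lower bound hides one good action in a weak Gaussian background. The background limits what can be learned in any one direction, so along every history only a few actions can be tested thoroughly. We then attach a stopping time to each action, where \cite{LS20,BG23} attach one to each coordinate. Planting a signal in a Gaussian background and truncating likelihood ratios also appears in the query lower bounds of \cite{SER18}. The last change of measure is the usual one for converses in channel coding \cite{PPV10}. Our upper bound joins the information ratio of \cite{RV16} to the square root potential of \cite{LS19}. The lower bound for simple regret is an adaptive version of the fact that a random code above capacity looks Gaussian \cite{HV93,MGS10}.

\section{Key Results}
In round $t$ the learner picks $A_t$ from a compact set $\cA\subset\R^d$ and observes $Y_t=\ip{A_t}{\theta}+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Let $\Theta(\cA)=\{\theta:\max_{x\in\cA}|\ip x\theta|\le1\}$. The minimax regret is
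\[
\cR_n(\cA)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta(\cA)}\E_\theta\sum_{t=1}^n\max_{x\in\cA}\ip{x-A_t}{\theta}.
\]
It is invariant under invertible linear maps of $\cA$, and $\cR_n(\conv\cX)\le\cR_n(\cX)$. We write $|\cdot|$ for the Euclidean norm and $\Pi_H$ for the orthogonal projection onto $H$. The letter $C$ denotes universal constants. The $\sigma$-field $\cF_t$ is generated by the policy's random seed and $Y_1,\dots,Y_t$, so $A_{t+1}$ is $\cF_t$-measurable.

\begin{definition}
Let $0<\eps<1$ and $N\ge1$. A finite set $\cX\subset\R^d$ is \emph{$(\eps,N)$-spread} if the following hold after some invertible linear map. Every $x\in\cX$ has $1-\eps\le|x|^2\le1$. For every subspace $H$, at most $N$ points $x\in\cX$ have $|\Pi_Hx|^2>\dim(H)/d+\eps$.
\end{definition}

The two bounds in our first theorem meet when $\eps$ is small and $N$ is not much larger than $d$.

\begin{theorem}\label{thm:spread}
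Let $\cX\subset\R^d$ have $K\ge d$ points, and put $L=\log(K/d)$.

(a) For every $n\ge3$,
\[
\cR_n(\cX)\le\sqrt{2\big(1+\tfrac1{\log n}\big)dnL}+C\sqrt{dn}+Cd\log(Kn)\log n .
\]

(b) Suppose that $\cX$ is $(\eps,N)$-spread, and put $\ell=\log(\eps K/N)$. If $0<\delta<1/5$, $1/d\le\eps\le\delta^3\ell/(4\log K)$ and $n\ge8d\ell$, then
\[
\cR_n(\conv\cX)\ge\big(1-5\delta-5e^{-\delta^2\ell/4}\big)\sqrt{2dn\ell}.
\]
\end{theorem}

\begin{proof}
(a) We work in the span of $\cX$ and put $b=1/\sqrt{\log n}\le1$. By the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{LS20}, some distribution on $\cX$ has a second moment matrix $V$ with $x^\top V^{-1}x\le d$ on $\cX$. Draw the first $m=\lceil Cd\log(Kn)\log n\rceil$ actions from it. If $m\ge n$, the claim is trivial.

The variable $x^\top V^{-1}A_tY_t$ has mean $\ip x\theta$. Its factor $x^\top V^{-1}A_t$ is bounded by $d$ and has second moment at most $d$. By Bernstein's inequality, with probability at least $1-1/n$ all $K$ empirical averages are within $b/2$ of their means. Round them to points $c_x$ of a finite grid of mesh $b$. On this event $\theta$ belongs to
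\[
\Theta'=\{\theta\in\Theta(\cX):|\ip x\theta-c_x|\le b\text{ for all }x\in\cX\}.
\]
For the remaining rounds, run a nearly minimax policy for $\Theta'$. Lemmas \ref{lem:minimax} and \ref{lem:ts} bound its regret by the first two terms of the claim. The first $m$ rounds and the failure event cost at most $2m+2$.

(b) Use the coordinates in which $\cX$ is spread, and fix a policy. Let $X$ be uniform on $\cX$, let $g\sim\mathcal N(0,I)$ be independent of $X$, and take
\[
\theta=\Delta(X+\beta g),\qquad \Delta=\sqrt{\frac{2(1-3\delta)d\ell}{n}}\le\frac12,\qquad \beta=\frac{\delta}{2\sqrt{\log K}}.
\]
Put $\sigma=\Delta\beta$. Let $P_x$ be the law of the history when $\theta\sim\mathcal N(\Delta x,\sigma^2I)$. We compare each $P_x$ with $P_0$, the law with background only.

Set $\Sigma_t=(I+\sigma^2\sum_{s\le t}A_sA_s^\top)^{-1}$. Under $P_x$, the posterior of $\theta$ is Gaussian with mean $\Sigma_t(\Delta x+\sigma^2\sum_{s\le t}A_sY_s)$ and covariance $\sigma^2\Sigma_t$. Given $\cF_{t-1}$, the observation $Y_t$ is therefore Gaussian with variance $v_t=1+\sigma^2A_t^\top\Sigma_{t-1}A_t$ under both $P_x$ and $P_0$. The two means differ by $\Delta A_t^\top\Sigma_{t-1}x$. Hence
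\begin{equation}\label{eq:lr}
\log\frac{dP_x}{dP_0}\Big|_{\cF_t}=\sum_{s\le t}u_s(x)\zeta_s+\frac12U_t(x),\qquad u_s(x)=\frac{\Delta A_s^\top\Sigma_{s-1}x}{\sqrt{v_s}},
\end{equation}
where $U_t(x)=\sum_{s\le t}u_s(x)^2$ and, under $P_x$, each $\zeta_s$ is standard Gaussian given $\cF_{s-1}$. The Sherman--Morrison formula gives $\Sigma_{s-1}-\Sigma_s=\sigma^2\Sigma_{s-1}A_sA_s^\top\Sigma_{s-1}/v_s$. So the sum telescopes:
\[
U_n(x)=\beta^{-2}x^\top Mx,\qquad M=I-\Sigma_n .
\]
Along every history we have $0\preceq M\preceq I$ and $\tr M\le\sigma^2n$. By Lemma \ref{lem:matrix}, all but $N/\eps$ of the actions then satisfy
\[
U_n(x)\le\frac{\Delta^2n}{d}+\frac{2\eps}{\beta^2}\le2(1-2\delta)\ell .
\]

Let $\bar A=\frac1n\sum_tA_t$, and define the set of exposed actions
\[
\cE=\big\{x\in\cX:\ U_n(x)>2(1-2\delta)\ell\ \text{ or }\ \ip{\bar A}x>\sqrt{2\eps}\big\}.
\]
At most $N$ actions meet the second condition, by the definition of spread applied to the line through $\bar A$. Thus $|\cE|\le2N/\eps=2Ke^{-\ell}$ along every history.

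For each action, let $\tau_x$ be the largest $t\le n$ with $U_t(x)\le2(1-2\delta)\ell$. This is a stopping time, because $U_t(x)$ is nondecreasing and $U_{t+1}(x)$ is $\cF_t$-measurable. The event $\{x\in\cE\}$ contains $\{\tau_x<n\}$, so it is $\cF_{\tau_x}$-measurable. Up to time $\tau_x$, the conditional variances of the martingale in \eqref{eq:lr} sum to at most $2\ell$. So at time $\tau_x$ it exceeds $\delta\ell$ with $P_x$-probability at most $e^{-\delta^2\ell/4}$. Otherwise the likelihood ratio at $\tau_x$ is at most $e^{(1-\delta)\ell}$. Therefore
\[
P_x(x\in\cE)\le e^{(1-\delta)\ell}P_0(x\in\cE)+e^{-\delta^2\ell/4}.
\]
Averaging over $x$ and using the bound on $|\cE|$ gives
\[
\PP(X\in\cE)\le2e^{-\delta\ell}+e^{-\delta^2\ell/4}.
\]

By a union bound, $\beta\max_{x\in\cX}|\ip xg|\le\delta$ except with probability $2/K\le2e^{-\ell}$. When this holds, $\theta\in\Theta(\cX)$. If also $X\notin\cE$, the regret is at least
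\[
n\ip{X-\bar A}{\theta}\ge n\Delta(1-\eps-\sqrt{2\eps}-2\delta)\ge(1-3\delta)^{3/2}\sqrt{2dn\ell},
\]
where we used $\eps\le\delta^3/4$. Both events hold with probability at least $1-5e^{-\delta^2\ell/4}$. The regret is nonnegative and $(1-3\delta)^{3/2}\ge1-5\delta$, so the claim follows.
\end{proof}

We now turn to convex bodies. The horizons allowed below are within a factor $\log^4d$ of the smallest for which the formula could hold, since the regret is at most $2n$.

\begin{theorem}\label{thm:main}
Let $d\to\infty$, let $K$ and $n$ depend on $d$, and put $L=\log(K/d)$. Assume that $L/\log\log d\to\infty$, $L/d\to0$ and $n\ge dL\log^4d$.

(a) The worst case over sets of $K$ actions is
\[
\sup_{|\cX|=K}\cR_n(\cX)=(1+o(1))\sqrt{2dnL}.
\]

(b) Let $\cX$ consist of $K$ independent uniform points from any convex body in $\R^d$, or of $K$ independent draws from any log-concave density. If $L=o(\sqrt{d/\log d})$, then with probability at least $1-3/K$,
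\[
\cR_n(\cX)=(1+o(1))\sqrt{2dnL}\quad\text{and}\quad\cR_n(\conv\cX)=(1+o(1))\sqrt{2dnL}.
\]
The error terms are uniform over bodies and densities. For $l_p$ balls with $2\le p\le\infty$, the extra condition on $L$ is not needed.

(c) The exponent $1/2$ in (b) cannot be raised. Take the $l_1$ ball, $K=\lceil e^{d^\alpha}\rceil$ with fixed $\alpha\in(\frac12,1)$, and $n=\lceil dL\log^4d\rceil$. Then $\cR_n(\conv\cX)/\sqrt{dnL}\to0$ in probability.
\end{theorem}

\begin{proof}
Divide the last term of Theorem \ref{thm:spread}(a) by $\sqrt{dnL}$. The ratio decreases in $n$, and at $n=dL\log^4d$ it is $O(1/\log d+1/L)$. This proves the upper bounds in (a) and (b).

For the lower bound in (b), apply a linear map so that a draw $X$ has $\E XX^\top=I/d$. Its covariance is then at most $I/d$. Klartag \cite{Kl23} proved that the Poincar\'e constant $C_P$ of a log-concave measure is at most $C\log d$ times the operator norm of its covariance. By \cite[Proposition 4.1]{BL97}, every $1$-Lipschitz $f$ has $\E e^{\lambda(f(X)-\E f(X))}\le3$ for $0\le\lambda\le C_P^{-1/2}$. So Lemma \ref{lem:random} applies with
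\[
\gamma=\max\Big\{C\log K\sqrt{\tfrac{\log d}{d}},\ \tfrac1{\log K}\Big\}.
\]
For $p\ge2$, the uniform measure on the $l_p$ ball of volume one is a $C$-Lipschitz image of the standard Gaussian \cite{LW08}. Its covariance is a multiple of $I$, bounded below by a universal constant. In our normalization this gives $\E e^{\lambda(f(X)-\E f(X))}\le e^{C\lambda^2/d}$ for all $\lambda$. So for these balls Lemma \ref{lem:random} applies with
\[
\gamma=\max\Big\{C\sqrt{\tfrac{\log K}{d}},\ \tfrac1{\log K}\Big\}.
\]
In both cases $\gamma\log K/L\to0$, because $\log K=L+\log d$. With probability at least $1-3/K$, the set $\cX$ is $(8\gamma,\lceil Cd/\gamma^4\rceil)$-spread. For these parameters $\ell=L-O(\log\log K)=(1-o(1))L$. Hence Theorem \ref{thm:spread}(b) applies with any fixed $\delta$ once $d$ is large. This proves (b), and the case $p=2$ proves (a).

For (c), let $u=\log K/(4d)$ and let $w$ be the Gaussian width of $\cX$. By Lemma \ref{lem:cross}, with probability tending to one all the points $ue_j/2$ lie in $\conv\cX$. Play each of them $\lceil L\rceil$ times. The least squares estimate has error $2g/(u\sqrt{\lceil L\rceil})$ with $g\sim\mathcal N(0,I)$. Commit to the best action for this estimate. The regret is at most $2d\lceil L\rceil+2nw/(u\sqrt L)$. The lemma also gives $\E w\le C\sqrt{L/d}$. After division by $\sqrt{dnL}$, the expectation of our bound is $O(\log^{-2}d+\sqrt d\log^2d/L)$, which tends to zero.
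\end{proof}

\begin{remark}
Theorem \ref{thm:spread} also covers explicit sets. Let $\cX$ consist of unit vectors whose pairwise inner products are at most $d^{-1/2}$ in absolute value. The empirical second moment $\hat\Sigma$ of any $m$ of them has $\|\hat\Sigma-I/d\|_F^2\le1/m$. So $\tr\Pi_H(\hat\Sigma-I/d)\le\sqrt{d/m}$ for every $H$, and $\cX$ is $(\eps,d/\eps^2)$-spread for every $\eps$. For $d=4^k$, the Kerdock construction gives such a set with $d(d/2+1)$ points \cite{CCKS97}. Its minimax regret is $(1+o(1))\sqrt{2dn\log d}$ for $n\ge d\log^5d$.
\end{remark}

\begin{remark}
On the hard instances of Theorem \ref{thm:main}(b), every policy collects a vanishing fraction of the optimal reward, with probability tending to one. When $K$ is superpolynomial in $d$, it follows that no policy improves on the leading constant in the bound of \cite{RV16} for Thompson sampling.
\end{remark}

For simple regret we can treat action spaces of any size. Here the learner recommends an action $\hat x\in\cA$ after round $n$. For $\Theta\subseteq\Theta(\cA)$, let
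\[
\cS_n(\cA,\Theta)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\E_\theta\max_{x\in\cA}\ip{x-\hat x}\theta .
\]
Define
\[
\phi(\rho)=\begin{cases}\sqrt{e^{-2\rho}(1-e^{-2\rho})},&0\le\rho\le\frac12\log2,\\[2pt] 1/2,&\frac12\log2\le\rho\le\infty.\end{cases}
\]

\begin{theorem}\label{thm:simple}
(a) For every compact $\cA\subset\R^d$, every $\Theta\subseteq\Theta(\cA)$ and every $n>d^2$,
\[
\cS_n(\cA,\Theta)\le\phi\Big(\frac{\log|\Theta|}{d}\Big)\frac{d}{\sqrt{n-d^2}}.
\]

(b) Fix $\rho>0$ and let $d\to\infty$ with $n\ge d^2$. There are sets $\cX$ and $\Theta\subseteq\Theta(\cX)$, each with at most $e^{\rho d}$ points, such that
\[
\cS_n(\conv\cX,\Theta)\ge(\phi(\rho)-o(1))\frac d{\sqrt n}.
\]
In particular, if $d\to\infty$ and $n/d^2\to\infty$, then $\sup_\cA\cS_n(\cA,\Theta(\cA))=(\frac12+o(1))d/\sqrt n$.
\end{theorem}

\begin{proof}
(a) We may assume that $\cA$ spans $\R^d$, because $\phi(\rho)/\rho$ is nonincreasing. The Kiefer--Wolfowitz theorem gives coordinates in which $\cA$ lies in the unit ball, and a distribution $\lambda$ on at most $d^2$ actions with second moment $I/d$. Play each such action $x$ exactly $\lceil(n-d^2)\lambda(x)\rceil$ times. After adding independent noise to the least squares estimate, we hold $y=\theta+\xi$, where $\xi\sim\mathcal N(0,vI)$ and $v=d/(n-d^2)$.

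By Lemma \ref{lem:minimax}, it suffices to treat a finitely supported prior on $\Theta$. Let $X$ be an optimal action, chosen as a function of $\theta$. Put $\bar X=\E[X\mid y]$ and $a=\E|\bar X|^2=\E\ip{\bar X}X$. Recommend a draw from the posterior of $X$. The Bayes risk is $r=\E\ip{X-\bar X}\theta$. Since $\E\ip{X-\bar X}y=0$ and $\E\ip X\xi=0$,
\begin{equation}\label{eq:first}
r=\E\ip{\bar X-aX}{\xi}\le\sqrt{a(1-a)\,vd}.
\end{equation}

Now let $\rho=d^{-1}\log|\Theta|$ and $q=1-e^{-2\rho}$. Let $f$ be the density of $y$, let $h(y)$ be its entropy, and put $J=\E|\nabla\log f(y)|^2$. Stam's inequality \cite{Stam59} says that $Je^{2h(y)/d}\ge2\pi ed$. As $h(y)\le h(\xi)+\rho d$, we get $J\ge(1-q)d/v$. Also $\E[\xi\mid y]=-v\nabla\log f(y)$. Hence $\E|\theta-\E[\theta\mid y]|^2=vd-v^2J\le q\,vd$, and
\begin{equation}\label{eq:second}
r=\E\ip{X-\bar X}{\theta-\E[\theta\mid y]}\le\sqrt{q(1-a)\,vd}.
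\end{equation}
The maximum of $(1-a)\min\{a,q\}$ over $a\in[0,1]$ is $\phi(\rho)^2$. So \eqref{eq:first} and \eqref{eq:second} prove (a).

(b) It suffices to treat $\rho\le\frac12\log2$. Put $q=1-e^{-2\rho}$. Fix $\delta>0$ and $0<s<q/(1-q)\le1$, and let $\Delta=d\sqrt{s/n}\le1$. Below, $c$ denotes positive constants that depend only on $\rho,s,\delta$, and $d$ is large.

Let $\mu=\mathcal N(0,I/d)$, and let $\nu$ be $\mu$ conditioned on the unit ball. Then $\nu\le2\mu$. Let $\cX$ consist of $K=\lfloor e^{\rho d}\rfloor$ independent draws from $\nu$, with empirical measure $\hat\nu$. Consider the sets $D$ defined by two strict polynomial inequalities of degree at most two. They cut at most $e^{Cd^3}$ different subsets out of any $2K$ points. By the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL05}, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:vc}
\hat\nu(D)\le2\nu(D)+Cd^3/K\qquad\text{for all such }D.
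\end{equation}
Fix such an $\cX$, put $\Theta=\Delta\cX$, and fix a policy. We may assume that $\hat x\in\cX$, by replacing the recommendation with a random vertex that has the same mean. Write $\PP_\mu$, $\PP_\nu$ and $\PP_{\hat\nu}$ for the three models in which $\theta=\Delta X$ and $X$ has the indicated law. Choose grid times $0=t_0<\dots<t_m=n$, with $m=\lceil d^{3/2}\rceil$ and spacings at most $2n/m$.

\emph{Step 1: the Gaussian prior.} We claim that
\begin{equation}\label{eq:gauss}
\PP_\mu(\ip{\hat x}X>q+2\delta)\to0.
\end{equation}
The posterior of $X$ is $\mathcal N(\hat X_t,\Sigma_t/d)$, where $\Sigma_t^{-1}=I+\frac{\Delta^2}{d}\sum_{k\le t}A_kA_k^\top$. Since $\tr\Sigma_t^{-1}\le(1+s)d$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\tr\Sigma_t\ge\frac d{1+s},\qquad\log\det\Sigma_t^{-1}\le d\log(1+s).
\end{equation}
If $|\hat X_t|^2>q$, the posterior mean of $|X|^2$ exceeds $1+c_0$, where $c_0=q-\frac s{1+s}>0$. Its posterior variance is at most $4/d$ times that mean. So $|X|^2>1+c_0/2$ with posterior probability at least $1/2$. By $\chi^2$ concentration, it follows that $\PP_\mu(|\hat X_t|^2>q)\le e^{-cd}$.

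Each increment of the martingale $\hat X_t$ is a standard Gaussian scalar times a predictable vector of squared length at most $\Delta^2/d^2\le1/n$. So $\E|\hat X_{t_{k+1}}-\hat X_{t_k}|^4\le C/m^2$. Thus, with probability tending to one, all grid values have $|\hat X_{t_k}|^2\le q$, and consecutive ones differ by at most $\delta$. Call this the good event.

Suppose that $|\hat X_t|^2\le q$. By the standard bound on spherical caps, the half-space $\{x:\ip x{\hat X_t}>q\}$ has $\nu$-measure at most $(1-q)^{(d-1)/2}\le2/K$. By \eqref{eq:vc}, it contains at most $Cd^3$ actions. At each grid time with $|\hat X_t|^2\le q$, mark the actions with $q<\ip x{\hat X_t}\le q+\delta$. At time $n$, also mark $\hat x$ if $\ip{\hat x}{\hat X_n}\le q$. Since $\hat X_0=0$, on the good event $\hat x$ is marked at some time. When an action $x$ is marked, the posterior probability of $\ip xX>q+2\delta$ is at most $e^{-\delta^2d/2}$. There are at most $Cmd^3$ marks, which proves \eqref{eq:gauss}.

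\emph{Step 2: from $\nu$ to $\hat\nu$.} Let $Q$ be the law of the history under $\PP_\nu$. Let $Z_t(x)$ be the likelihood ratio on $\cF_t$ of the parameter $\Delta x$ against $Q$. Its logarithm is a quadratic polynomial in $x$. Let $D$ be an $\cF_t$-measurable set defined by one strict inequality of degree at most two. For $T>0$, \eqref{eq:vc} gives
\begin{equation}\label{eq:transfer}
\begin{split}
\PP_{\hat\nu}(X\in D,\ Z_t(X)\le T)&\le\E_Q\int_0^T\hat\nu(D\cap\{Z_t>z\})\,dz\\
&\le2\PP_\nu(X\in D)+CTd^3/K .
\end{split}
\end{equation}

\emph{Step 3: the likelihood ratio stays small.} Choose $\rho_1,\rho_2$ with $\frac12\log(1+s)<\rho_1<\rho_2<\rho$. Let $Z_t'$ be the likelihood ratio against the law of the history under $\PP_\mu$. By Bayes' rule,
\[
2\log Z'_t(X)=\log\det\Sigma_t^{-1}+d|X|^2-d(X-\hat X_t)^\top\Sigma_t^{-1}(X-\hat X_t).
\]
Under $\PP_\mu$, each of the two quadratic forms has the $\chi^2_d$ law. The ratio $Z_t/Z_t'$ does not depend on $x$ and has mean one under $Q$. Combining \eqref{eq:jensen}, $\chi^2$ concentration, $\nu\le2\mu$ and Markov's inequality, we get $\PP_\nu(\log Z_t(X)>\rho_1d)\le e^{-cd}$. Now \eqref{eq:transfer}, with $D=\{Z_t>e^{\rho_1d}\}$ and $T=e^{\rho_2d}$, gives
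\begin{equation}\label{eq:band}
\PP_{\hat\nu}(\rho_1d<\log Z_t(X)\le\rho_2d)\le e^{-cd}.
\end{equation}

It remains to rule out a jump over this band. Let $t<t'$ be consecutive grid times, and let $\bar x_t$ be the posterior mean at time $t$ for the prior $\nu$. Jensen's inequality for that posterior gives
\[
\log\frac{Z_{t'}(X)}{Z_t(X)}\le\sum_{t<k\le t'}\big(\Delta\ip{A_k}{X-\bar x_t}\eta_k+2\Delta^2\big).
\]
Here $(t'-t)\Delta^2\le2\sqrt d$ and $|X-\bar x_t|\le2$. So the right side exceeds $(\rho_2-\rho_1)d$ with probability at most $e^{-cd}$. Since $Z_0=1$, this and \eqref{eq:band}, summed over the grid, show that $\PP_{\hat\nu}(\log Z_n(X)>\rho_1d)\to0$.

Finally, apply \eqref{eq:transfer} at time $n$ with $D=\{x:\ip{\hat x}x>q+2\delta\}$ and $T=e^{\rho_1d}$. By \eqref{eq:gauss}, $\PP_{\hat\nu}(\ip{\hat x}X>q+2\delta)\to0$. By \eqref{eq:vc}, $\PP_{\hat\nu}(|X|^2<1-\delta)\to0$ as well. So the expected simple regret is at least $(1-o(1))\Delta(1-q-3\delta)$, uniformly over policies. Let $\delta\downarrow0$ and $s\uparrow q/(1-q)$.
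\end{proof}

\begin{remark}
The classical examples are not the hardest ones for simple regret. Take the estimate $y$ from part (a). On the cube, recommending its sign vector gives the constant $\max_{r>0}2r\,\PP(\eta_1>r)<0.35$. On the Euclidean ball, recommending $y/|y|$ gives the limiting constant $\max_{r>0}r(1-r/\sqrt{1+r^2})<0.31$. Both are below $1/2$.
\end{remark}

\section{Conclusion}
Random polytopes in all convex bodies share one asymptotic minimax regret until $\log K$ reaches about $\sqrt d$. That value is also the worst case over sets of $K$ actions. We have not characterized the regret of every action space, and for cumulative regret we have not found the constant when $K$ is exponential in $d$. Our upper bounds pass through a minimax theorem, so it also remains to attain them with explicit policies.

\appendix
\section{Appendix}
\subsection{Technical Lemmas}

\begin{lemma}[From priors to the worst case]\label{lem:minimax}
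Let $\Theta\subseteq\Theta(\cA)$. Suppose that each finitely supported prior on $\Theta$ admits a policy with Bayes regret at most $r$. Then the minimax regret over $\Theta$ is at most $r$. The same holds for simple regret.
\end{lemma}
\begin{proof}
This is the standard minimax argument. For finite $\Theta$, the risk vectors of randomized policies form a bounded convex set, and the claim follows from the separating hyperplane theorem. In general, work in the span of $\cA$, where $\Theta(\cA)$ is compact. By Pinsker's inequality, the risk is Lipschitz in $\theta$ with a constant that does not depend on the policy. Apply the finite case to finer and finer nets of $\Theta$.
\end{proof}

\begin{lemma}[Thompson sampling]\label{lem:ts}
Let $\cX=\{x_1,\dots,x_K\}\subset\R^d$ with $K\ge d$. Let $n\ge3$ and $b=1/\sqrt{\log n}$. Consider a finitely supported prior under which $|\ip{x_j}\theta-c_j|\le b$ for all $j$, where the $c_j$ are constants. Then Thompson sampling has Bayes regret at most
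\[
\sqrt{2(1+b^2)dn\log(K/d)}+C\sqrt{dn}.
\]
\end{lemma}
\begin{proof}
Let $i^*$ be the index of an optimal action, chosen as a function of $\theta$. Write $\E_t$ for expectation given the first $t$ actions and rewards. Let $p_{t,i}$ be the corresponding posterior probability of $i^*=i$. In round $t+1$ the policy draws an index from $p_t$. Indices of zero probability are ignored.

Fix $t$ and drop it from the notation. Let $P_j$ be the predictive law of the reward of $x_j$, and let $P_{ij}$ be this law given also $i^*=i$. The difference of their means is
\[
G_{ij}=\ip{x_j}{\E_t[\theta\mid i^*=i]-\E_t\theta}.
\]
The conditional regret in round $t+1$ is $\sum_ip_iG_{ii}$. If $x_j$ is played, $p_i$ is multiplied by $(dP_{ij}/dP_j)(Y_{t+1})$. We have
\begin{equation}\label{eq:div}
\KL(P_{ij}\|P_j)\ge\frac{G_{ij}^2}{2(1+b^2)},\qquad1-\int\sqrt{dP_{ij}\,dP_j}\ge\frac{G_{ij}^2}{16}.
\end{equation}
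The first bound holds because $P_j$ is sub-Gaussian with variance proxy $1+b^2$. The second follows from Cauchy--Schwarz, because both laws have second moment at most $2$ about $c_j$.

Let $\tau_i=\min\{t\ge0:p_{t,i}\ge1/d\}$. We split the regret according to whether $t<\tau_i$.

\emph{Before $\tau_i$.} Consider the matrix $(\sqrt{p_ip_j}\,G_{ij})$, restricted to indices with $\tau_i,\tau_j>t$. It has rank at most $d$, so its squared trace is at most $d$ times its squared Frobenius norm. With \eqref{eq:div}, this gives
\[
\Big(\sum_{i:\tau_i>t}p_iG_{ii}\Big)^2\le2(1+b^2)d\;\E_t\Big[\mathbf 1\{\tau_{i^*}>t\}\log\frac{p_{t+1,i^*}}{p_{t,i^*}}\Big].
\]
The logarithms telescope over $t<n$. Both $P_{ij}$ and $P_j$ are mixtures of unit-variance Gaussians whose means lie in one interval of length $2b$. So each logarithm is at most $W=2b(\max_{t\le n}|\eta_t|+2b)$, and $\E W\le C$. Before its last step the posterior probability is below $1/d$. Hence the expected sum is at most
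\[
\E\log\Big(1+\frac1{d\,p_{0,i^*}}\Big)+\E W\le\log(1+K/d)+C.
\]
By Cauchy--Schwarz, this part of the regret is at most $\sqrt{2(1+b^2)dn(\log(K/d)+C)}$.

\emph{From $\tau_i$ on.} Keeping only the term $j=i$ in \eqref{eq:div}, we get
\[
\E_t\sqrt{p_{t+1,i}}\le\sqrt{p_i}-p_i^{3/2}G_{ii}^2/16 .
\]
By optional stopping,
\[
\E\sum_i\mathbf 1\{\tau_i\le n\}\sqrt{p_{\tau_i,i}}\le\sqrt d\;\E\sum_ip_{\tau_i\wedge n,i}=\sqrt d .
\]
Summing over the pairs $(t,i)$ with $\tau_i\le t<n$, we obtain $\E\sum p_i^{3/2}G_{ii}^2\le16\sqrt d$ and $\E\sum\sqrt{p_i}\le n\sqrt d$. By Cauchy--Schwarz, this part of the regret is at most $4\sqrt{dn}$.
\end{proof}

\begin{lemma}[From subspaces to matrices]\label{lem:matrix}
Let $\cX$ be $(\eps,N)$-spread in the given coordinates, and let $0\preceq M\preceq I$. Then at most $N/\eps$ points $x\in\cX$ have $x^\top Mx>\tr(M)/d+2\eps$.
\end{lemma}
\begin{proof}
Write $M=\int_0^1\Pi_{H_r}\,dr$, where $H_r$ is spanned by the eigenvectors with eigenvalue above $r$. Let $m(x)$ be the measure of the set of $r$ with $|\Pi_{H_r}x|^2>\dim(H_r)/d+\eps$. Then $x^\top Mx\le\tr(M)/d+\eps+m(x)$, and $\sum_xm(x)\le N$.
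\end{proof}

\begin{lemma}[Random sets are spread]\label{lem:random}
Let $K\ge3$ and $0<\gamma<1/8$, and put $\lambda=3\log K/\gamma$. Let $X$ have a density, with $\E XX^\top=I/d$. Suppose that $\E e^{\lambda(f(X)-\E f(X))}\le K$ for every $1$-Lipschitz $f$. Then, with probability at least $1-3/K$, a sample of $K$ independent copies of $X$ is $(8\gamma,N)$-spread, where $N=\lceil Cd/\gamma^4\rceil$.
\end{lemma}
\begin{proof}
Taking $f=\pm|\cdot|$ gives $\PP\big(\big||X|-\E|X|\big|>r\gamma\big)\le2K^{1-3r}$. Integrating this bound shows that $|X|$ has variance at most $2\gamma^2$. Hence $1-\gamma\le\E|X|\le1$, and also $\E|X|^4\le C$. By a union bound with $r=1$, all sample points have norm in $[1-2\gamma,1+2\gamma]$, except with probability $2/K$.

Fix $N$ of the sample points $x_1,\dots,x_N$, with empirical second moment $\hat\Sigma$, and put
\[
F=\sup_H\sum_{i=1}^N\Big(|\Pi_Hx_i|-\sqrt{\dim(H)/d}\Big).
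\]
By Cauchy--Schwarz,
\[
\frac1N\sum_i|\Pi_Hx_i|\le\sqrt{\tr\Pi_H\hat\Sigma}\le\sqrt{\dim(H)/d}+\big(\sqrt d\,\|\hat\Sigma-I/d\|_F\big)^{1/2}.
\]
Since $\E\|\hat\Sigma-I/d\|_F^2\le\E|X|^4/N$, the choice of $N$ gives $\E F\le\gamma N$.

The function $F$ is $1$-Lipschitz in each $x_i$ separately. Applying the hypothesis to each increment of its Doob martingale gives $\E e^{\lambda(F-\E F)}\le K^N$. So $\PP(F\ge2\gamma N)\le K^{-2N}$. There are at most $K^N$ choices of the $N$ points. Thus, except with probability $K^{-N}$, every subspace $H$ has fewer than $N$ sample points with $|\Pi_Hx|\ge\sqrt{\dim(H)/d}+2\gamma$. The other points have $|\Pi_Hx|^2\le\dim(H)/d+8\gamma$. Dividing all points by $1+2\gamma$ preserves this bound and puts their squared norms in $[1-8\gamma,1]$.
\end{proof}

\begin{lemma}[Random points in the $l_1$ ball]\label{lem:cross}
Fix $\alpha\in(0,1)$ and let $d\to\infty$. Let $\cX$ consist of $K=\lceil e^{d^\alpha}\rceil$ independent uniform points from the unit $l_1$ ball $B_1$, and put $u=\log K/(4d)$. With probability tending to one, $\conv\cX\supseteq\frac u2B_1$. Moreover, the Gaussian width $w=\E_g\max_{x\in\cX}\ip xg$, where $g\sim\mathcal N(0,I)$, satisfies $\E w\le C\sqrt{\log K/d}$ for large $d$.
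\end{lemma}
\begin{proof}
Each of the $2d$ caps $\{\pm x_j\ge u\}$ has probability $\frac12(1-u)^d\ge\frac12K^{-1/2}$. Its centroid is $\pm u'e_j$ for some $u'\ge u$. By Chebyshev's inequality, with probability tending to one every cap holds at least $\sqrt K/4$ sample points, and their average is within $l_1$ distance $u/2$ of the centroid. Then $\max_{x\in\cX}\ip x\theta\ge\frac u2\|\theta\|_\infty$ for all $\theta$, which is the inclusion.

Let $X$ be uniform on $B_1$, and let $\Gamma$ be an independent Gamma$(d+1)$ variable. The coordinates of $\Gamma X$ are independent standard Laplace variables. For fixed $g$ and $0<\lambda\le1/(2\|g\|_\infty)$, Jensen's inequality gives
\[
\E e^{\lambda(d+1)\ip Xg}\le\prod_j(1-\lambda^2g_j^2)^{-1}\le e^{2\lambda^2|g|^2}.
\]
Hence $(d+1)\E\max_{x\in\cX}\ip xg\le\lambda^{-1}\log K+2\lambda|g|^2$. Optimizing $\lambda$ and averaging over $g$ gives
\[
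(d+1)\E w\le C\big(\sqrt{d\log K}+\log K\sqrt{\log d}\big).
\]
The first term dominates for large $d$.
\end{proof}

\end{document}
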